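# THE MAXIMAL ANGLE BETWEEN POSITIVE SEMIDEFINITE MATRICES AND NONNEGATIVE MATRICES WITHOUT SHORT ODD CYCLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an odd integer $g\ge3$, let $\gamma_{n,g}$ be the maximal angle between an $n\times n$ positive semidefinite matrix and an $n\times n$ symmetric nonnegative matrix $N$ with $\operatorname{Tr}N^g=0$. The graph of such a matrix has no odd cycle of length at most $g$. It is proved that $\frac{\pi}{4}n^{-1/(2g)}\le\pi-\gamma_{n,g}\le4n^{-1/g^C}$, where $C$ is an absolute constant. Thus the angle tends to $\pi$ at a polynomial rate for every fixed $g$. Without a bound on the order, more is true: every real list with sum zero, repeated sufficiently often, is approximated in mean square by the rescaled spectrum of a graph with no short odd cycles. In contrast, excluding the cycles of one even length keeps the angle away from $\pi$ in all orders.

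**Key words.** Maximal angle, Positive semidefinite matrices, Nonnegative matrices, Odd girth, Inverse eigenvalue problem, Square energy.

**AMS subject classifications.** 15B48, 15A18, 05C50.

## 1. Introduction

Hiriart-Urruty and Seeger [12] asked how large the angle between two copositive matrices can be, and suggested the answer $\frac{3\pi}{4}$. Goldberg and Shaked-Monderer [9] disproved this by studying the maximal angle $\gamma_n$ between a positive semidefinite matrix and a symmetric nonnegative matrix $N$ of order $n$. They showed that $\gamma_n=\frac{3\pi}{4}$ for $2\le n\le4$ and that $\gamma_n\to\pi$. Q. Zhang [18] then proved that $\gamma_5=\arccos\big(-\frac{1+1/\sqrt5}{2}\big)$, attained by the adjacency matrix of the 5-cycle. That proof rests on Spector's description [17] of the spectra of trace zero symmetric nonnegative $5\times5$ matrices. At the optimum, both $\operatorname{Tr}N\ge0$ and $\operatorname{Tr}N^3\ge0$ hold with equality.

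This raises the question of how far the odd traces control the angle. If all of them vanish, then the spectrum is symmetric and the angle is $\frac{3\pi}{4}$. The matrices that drive the angle to $\pi$ in [9] come from generalized quadrangles, whose graphs contain large cliques. Among matrices with $\operatorname{Tr}N^3=0$, the Higman–Sims graph gives $\arccos(-\frac45)$, and we know of no earlier example that does better.

The same question arises for graphs. Let $s^+$ and $s^-$ be the sums of the squares of the positive and of the negative adjacency eigenvalues. The angle is close to $\pi$ exactly when $s^-/s^+$ is large. Ando and Lin [3] proved that both $s^-/s^+$ and $s^+/s^-$ are at most $\chi-1$, where $\chi$ is the chromatic number. Guo and Spiro [11] replaced $\chi$ by the fractional chromatic number, and noted that the 5-cycle prevents its replacement by the clique number. Coutinho, Spier, and S. Zhang [7] replaced it by the vector chromatic number. The largest value of $s^-/s^+$ on $n$ vertices has order $n^{1/4}$ [8, 19], the examples again being generalized quadrangles.

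Two earlier constructions come close to our question without answering it. Graphs without short odd cycles can have a complement with large Lovász number [1, 20], but that number bounds the ratio only from above. The nearly orthogonal vectors of Alon and Szegedy [2] yield nonnegative matrices of bounded clique number with very asymmetric spectra, but Rosenfeld's theorem [16] rules out this route in the triangle-free case.

In this paper we show that no finite set of vanishing odd traces keeps the angle away from $\pi$. For odd $g\ge3$, let $\gamma_{n,g}$ be the maximal angle under the condition $\operatorname{Tr}N^g=0$. Theorem 4.1 states that
$$\frac{\pi}{4}\,n^{-1/(2g)}\le\pi-\gamma_{n,g}\le4\,n^{-1/g^C}$$
for an absolute constant $C$. The left inequality follows from known arguments. The right inequality is new.

If the order is not restricted, the whole spectrum can be prescribed approximately, even with $(0,1)$-matrices (Theorem 3.3 and Corollary 3.4). In particular, the Ando–Lin bound is asymptotically attained for every $\chi\ge2$ by graphs without short odd cycles, so no function of the clique number bounds $s^-/s^+$ or $s^+/s^-$. Finally, forbidding finitely many cycle lengths keeps the angle away from $\pi$ if and only if one of the lengths is even (Corollary 5.2).

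Section 2 collects the tools and proves the left inequality. Section 3 treats the approximation of spectra, Section 4 proves the right inequality, and Section 5 deals with even cycles. Section 6 lists what remains open.

## 2. Preliminaries

Let $\mathcal S_n$ be the space of real symmetric $n\times n$ matrices with $\langle A,B\rangle=\operatorname{Tr}(AB)$. All matrix norms are Frobenius norms, and logarithms are natural. We write $\mathcal P_n$ and $\mathcal N_n$ for the cones of positive semidefinite and of entrywise nonnegative matrices in $\mathcal S_n$, and $[n]=\{1,\dots,n\}$. The largest angle between $S\ne0$ and a nonzero element of $\mathcal P_n$ is denoted by $\angle(S,\mathcal P_n)$.

A Hermitian matrix $S$ splits uniquely as $S=S_+-S_-$ with $S_\pm$ positive semidefinite and $S_+S_-=0$. For $S\ne0$, put $\nu(S)=\|S_-\|/\|S\|$.

**PROPOSITION 2.1** (Proposition 2.1 in [9]). *If $S\in\mathcal S_n\setminus\mathcal P_n$, then $\cos\angle(S,\mathcal P_n)=-\nu(S)$.*

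For every nonzero positive semidefinite $X$, we have
$$\|S_+\|\ge\langle S,X\rangle/\|X\|.\tag{2.1}$$
Also, $\|S_-\|$ is the distance from $S$ to the positive semidefinite cone. Hence, for nonzero Hermitian matrices of the same order,
$$|\nu(A)-\nu(B)|\le\Big\|\frac{A}{\|A\|}-\frac{B}{\|B\|}\Big\|\le\frac{2\|A-B\|}{\|B\|}.\tag{2.2}$$

The *graph* of a symmetric matrix $S$ with zero diagonal has an edge $\{i,j\}$ whenever $S_{ij}\ne0$. For odd $g$ and $n\ge2$, define
$$\mathcal N_{n,g}=\{N\in\mathcal N_n:\operatorname{Tr}N^g=0\},\qquad\gamma_{n,g}=\max_{0\ne N\in\mathcal N_{n,g}}\angle(N,\mathcal P_n).$$
A closed walk can be lengthened by two by going back and forth along an edge. Therefore $N\in\mathcal N_n$ belongs to $\mathcal N_{n,g}$ if and only if its diagonal is zero and its graph has no odd cycle of length at most $g$. In that case,
$$\operatorname{Tr}N=\operatorname{Tr}N^3=\dots=\operatorname{Tr}N^g=0.$$
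Padding with zeros shows that $\gamma_{n,g}$ is nondecreasing in $n$. We have $\gamma_{n,1}=\gamma_n$ by [9] and $\gamma_{5,3}=\gamma_5$ by [18].

The next bound combines an argument of [7] with one of Alon and Kahale [1]. We include the short proof.

**PROPOSITION 2.2.** *For odd $g$ and $n\ge2$, we have $\tan(\pi-\gamma_{n,g})\ge(n-1)^{-1/(2g)}$.*

*Proof.* Let $0\ne N\in\mathcal N_{n,g}$ and $P=N_-$, which is nonzero because $\operatorname{Tr}N=0$. Let $Y$ have the entry $P_{ij}^2$ where $N_{ij}\ne0$, and zero elsewhere. Let $\Delta$ be diagonal with $\Delta_{ii}=\sum_{j:N_{ij}=0}P_{ij}^2$. By the Schur product theorem,
$$\Delta+Y=P\circ P+\sum_{i<j,\ N_{ij}=0}P_{ij}^2(e_i-e_j)(e_i-e_j)^T$$
is positive semidefinite. If $\Delta_{ii}=0$, then row $i$ of $P$ vanishes, and we discard this index.

The matrix $\Delta^{-1/2}Y\Delta^{-1/2}$ has no eigenvalue below $-1$, and its $g$th power has trace zero. So its largest eigenvalue is at most $r=(n-1)^{1/g}$. Hence $y=\sum_{i,j}Y_{ij}\le r\operatorname{Tr}\Delta$. Since $y+\operatorname{Tr}\Delta=\|P\|^2$, we get $y\le\frac r{1+r}\|P\|^2$.

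Finally, $\|P\|^2=-\langle N,P\rangle\le\|N\|\sqrt y$. Thus $\nu(N)^2\le\frac r{1+r}$, and Proposition 2.1 gives the claim. $\square$

We will use Hoeffding's inequality [13] in the following form. If $F$ is a sum of $m$ independent random variables, each taking values in an interval of length $b$, then for $\tau>0$,
$$\Pr(F\le\mathbb EF-\tau m)\le\exp(-2\tau^2m/b^2).\tag{2.3}$$

We also need $(0,1)$-matrices that are close to multiples of unitary matrices. They come from the classical affine polar graphs [5]. Let $q$ be an odd prime and $\sigma\in\{1,-1\}$. Choose $\delta\in\mathbb F_q$ with Legendre symbol $\big(\frac\delta q\big)=\sigma$. For $t\in\mathbb F_q$, let $K_t$ be the $(0,1)$-matrix indexed by $\mathbb F_q^3$ whose $(x,y)$ entry is $1$ exactly when
$$y-x\in\{t(u,\ v,\ u^2-\delta v^2):u,v\in\mathbb F_q\}.$$
Then $K_0=I$ and $K_t^T=K_{-t}$. For $t\ne0$, every row has $q^2$ ones, so $\|K_t/q\|=\|I\|$.

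Let $\omega=\exp(2\pi\sqrt{-1}/q)$. The characters $x\mapsto\omega^{\xi\cdot x}$, for $\xi\in\mathbb F_q^3$, form a common orthogonal eigenbasis of the matrices $K_t$. Call $\xi$ *regular* if $\xi_3\ne0$.

**LEMMA 2.3.** *Let $t\ne0$. The eigenvalue of $K_t$ at a regular $\xi$ is $\sigma q\,\omega^{t\theta(\xi)}$, where $\theta(\xi)=(\xi_2^2/\delta-\xi_1^2)/(4\xi_3)$. It is $q^2$ at $\xi=0$, and it is $0$ at all other $\xi$. Consequently, there is a unitary $W$, independent of $t$, with $W^q=I$ and*
$$\|K_t/q-\sigma W^t\|\le\sqrt{3/q}\,\|I\|.\tag{2.4}$$

*Proof.* The eigenvalue is $\sum_{u,v}\omega^{t(\xi_1u+\xi_2v+\xi_3u^2-\xi_3\delta v^2)}$. Its value for $\xi_3=0$ is clear. For $a\ne0$, the quadratic Gauss sum is $\sum_u\omega^{au^2}=\big(\frac aq\big)G$, where $G^2=\big(\frac{-1}q\big)q$. Completing both squares for regular $\xi$ gives
$$\Big(\frac{-\delta}q\Big)G^2\omega^{t\theta(\xi)}=\sigma q\,\omega^{t\theta(\xi)}.$$
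Let $W$ have the eigenvalue $\omega^{\theta(\xi)}$ at regular $\xi$ and $1$ elsewhere. The square of the left side of (2.4) is at most $(q^2-1)+(q+1)^2\le3q^2$, while $\|I\|^2=q^3$. $\square$

**EXAMPLE 2.4.** Take $\sigma=-1$. Let $N_q\in\mathcal N_{q^4}$ have the blocks $K_{t-t'}$ for distinct $t,t'\in\mathbb F_q$, and zero diagonal blocks. Then $\|N_q\|^2=q^6(q-1)$. At each of the $q^2(q-1)$ regular characters, $N_q$ acts as a matrix unitarily similar to $-q(J-I)$, where $J$ is the all-ones matrix of order $q$. Each of them contributes the eigenvalue $-q(q-1)$. Hence $\nu(N_q)\ge1-1/q$. This recovers the limit $\gamma_n\to\pi$ of [9], but the graph of $N_q$ contains cliques of size $q$.

## 3. The eigenvalues of matrices in $\mathcal N_{n,g}$

Let $S\in\mathcal S_k$ be nonzero with zero diagonal, and let $0<\varepsilon<1$. Let $S'$ be a real symmetric matrix with $k\times k$ blocks $S'_{ij}$ of a common order $D$. We call $S'$ an *$\varepsilon$-copy* of $S$ if

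1. $S'_{ij}=0$ whenever $S_{ij}=0$, and
2. $\|S'-U(S\otimes I_D)U^*\|\le\varepsilon\|S\otimes I_D\|$ for some unitary $U=U_1\oplus\dots\oplus U_k$ with blocks of order $D$.

The $(i,j)$ block of $U(S\otimes I_D)U^*$ is $S_{ij}U_iU_j^*$. By the first condition, the projection $(i,x)\mapsto i$ takes closed walks in the graph of $S'$ to closed walks of the same length in the graph of $S$. By the triangle inequality, an $\varepsilon'$-copy of an $\varepsilon$-copy of $S$ is an $(\varepsilon+\varepsilon'+\varepsilon\varepsilon')$-copy of $S$, provided this number is less than $1$.

Our first lemma removes cycles. It uses the inequality $\sin^2\frac\pi3>2\sin^2\frac\pi6$, which is the violation of the triangle inequality behind Bell's theorem [4].

**LEMMA 3.1.** *For every $0<\varepsilon<1$, the matrix $S$ has an $\varepsilon$-copy $S'$ such that the projection is not injective on any cycle of the graph of $S'$.*

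*Proof.* Let $E$ be the edge set of the graph of $S$. For $e=\{u,v\}\in E$ with $u<v$, put $\theta_e(u)=-\frac\pi6$, $\theta_e(v)=\frac\pi6$, and $\theta_e(i)=0$ for all other $i$. Let $O(\theta)$ be the $2\times2$ rotation through $\theta$, and define
$$U_i=\bigotimes_{e\in E}O(\theta_e(i))^{\otimes m}.$$
These matrices have order $D=2^{m|E|}$. Their indices are tuples $x=(x_e)_{e\in E}$ of binary words of length $m$. Let $d_e(x,y)$ be the Hamming distance between $x_e$ and $y_e$.

Fix $f=\{i,j\}\in E$. The numbers $(U_iU_j^T)_{xy}^2/D$ form a probability distribution on the pairs $(x,y)$. Under it, $d_e(x,y)$ is binomial with $m$ trials and success probability $\sin^2(\theta_e(i)-\theta_e(j))$. This probability is $\frac34$ if $e=f$, is $\frac14$ if $e$ and $f$ share one vertex, and is $0$ if they are disjoint.

Form $S'_{ij}$ from $S_{ij}U_iU_j^T$ by keeping only the entries with
$$d_f(x,y)>\tfrac{2m}3\qquad\text{and}\qquad d_e(x,y)<\tfrac m3\quad\text{for all }e\ne f.$$
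Set the blocks with $S_{ij}=0$ equal to zero. The resulting matrix is symmetric. By the law of large numbers, it is an $\varepsilon$-copy of $S$ for large $m$.

Suppose that a cycle of its graph projects injectively, and let $e$ be an edge of the projected cycle. The step above $e$ changes more than $2m/3$ letters of the word $x_e$. Each of its two neighboring steps changes fewer than $m/3$ letters of that word. All other steps lie above edges disjoint from $e$ and change none. So $x_e$ cannot return to its initial value, a contradiction. $\square$

The second lemma removes signs and weights.

**LEMMA 3.2.** *For every $0<\varepsilon<1$, the matrix $S$ has an $\varepsilon$-copy $cA$, where $c>0$ and $A$ is the adjacency matrix of a graph.*

*Proof.* Write $S_e=S_{ij}$ for $e=\{i,j\}\in E$. We use one instance of Lemma 2.3 for each $e\in E\cup\{0\}$.

Let $\Lambda$ be large. For $e\in E$, let $q_e$ be the least prime at least $\Lambda/|S_e|$, and let $\sigma_e$ be the sign of $S_e$. Let $q_0$ be the least prime at least $\Lambda$, and put $\sigma_0=\prod_{e\in E}\sigma_e$. By the prime number theorem, $\Lambda/q_e\to|S_e|$ as $\Lambda\to\infty$ for each $e\in E$.

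Choose maps $t_e:[k]\to\mathbb F_{q_e}$ such that $t_0$ is injective and, for $e\in E$, the only pair identified by $t_e$ is $e$. Define
$$A_{ij}=\bigotimes_{e\in E\cup\{0\}}K^{(e)}_{t_e(i)-t_e(j)}\quad\text{for }\{i,j\}\in E,\qquad U_i=\bigotimes_{e\in E\cup\{0\}}W_e^{\,t_e(i)},$$
and let the other blocks of $A$ be zero. Then $A$ is a symmetric $(0,1)$-matrix with zero diagonal. Its blocks have order $D=\prod_eq_e^3$.

Let $f=\{i,j\}\in E$. The factor of $A_{ij}$ with index $f$ is $I=W_f^0$, and (2.4) applies to every other factor. Also $\prod_{e\ne f}\sigma_e=\sigma_f$. Replacing the factors one at a time gives
$$\Big\|\frac{A_{ij}}{\prod_{e\ne f}q_e}-\sigma_fU_iU_j^*\Big\|\le\sqrt D\,\sum_e\sqrt{3/q_e}.$$
Put $c=\Lambda/\prod_eq_e$. Multiplying by $\Lambda/q_f$, we see that $\|cA_{ij}-S_{ij}U_iU_j^*\|/\sqrt D\to0$ as $\Lambda\to\infty$. $\square$

**THEOREM 3.3.** *Let $S$ be a nonzero real symmetric matrix with zero diagonal, let $g\ge3$ be odd, and let $0<\varepsilon<1$. Then $S$ has an $\varepsilon$-copy $cA$, where $c>0$ and $A$ is the adjacency matrix of a graph with no odd cycle of length at most $g$.*

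*Proof.* Let $\ell\ge3$ be odd, and suppose that the graph of a matrix has no odd closed walk shorter than $\ell$. Then every closed walk of length $\ell$ is a cycle, since a repeated vertex would split it into two shorter closed walks, one of them odd. Hence the graph of the copy given by Lemma 3.1 has no odd closed walk of length at most $\ell$.

The assumption holds for $S$ with $\ell=3$. Apply Lemma 3.1 successively for $\ell=3,5,\dots,g$, and then apply Lemma 3.2, which creates no shorter odd closed walks. If the error at each of these finitely many steps is small enough, the result is an $\varepsilon$-copy of $S$. $\square$

**COROLLARY 3.4.** *Let $\lambda_1,\dots,\lambda_k$ be real numbers with sum zero, not all zero. For every odd $g\ge3$ and $0<\varepsilon<1$, there are $D\ge1$, $c>0$, and a $(0,1)$-matrix $A\in\mathcal N_{kD,g}$ such that the eigenvalues of $cA$ can be labeled $\mu_{ij}$, with $i\in[k]$ and $j\in[D]$, so that*
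$$\frac1D\sum_{i,j}(\mu_{ij}-\lambda_i)^2\le\varepsilon^2\sum_i\lambda_i^2.$$

*Proof.* The list majorizes the zero vector. By the Schur–Horn theorem [14], it is the spectrum of some $S\in\mathcal S_k$ with zero diagonal. Apply Theorem 3.3 to $S$. The claim follows from the Hoffman–Wielandt inequality [14], which bounds the Euclidean distance between the ordered spectra of two Hermitian matrices by the norm of their difference. $\square$

**COROLLARY 3.5.** *Let $k\ge2$ and let $g\ge3$ be odd. Over all $k$-colorable graphs with at least one edge and no odd cycle of length at most $g$,*
$$\sup\frac{s^-}{s^+}=\sup\frac{s^+}{s^-}=k-1.$$

*Proof.* The upper bounds are the theorem of Ando and Lin [3]. For the lower bounds, apply Theorem 3.3 to $I-J$ and to $J-I$, of order $k$. The projection is a $k$-coloring of the resulting graphs. We have $\nu(I-J)^2=\frac{k-1}k$ and $\nu(J-I)^2=\frac1k$. By (2.2), passing to an $\varepsilon$-copy changes $\nu$ by at most $2\varepsilon$. Since $\nu(A)^2=s^-/(s^++s^-)$, the claim follows. $\square$

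**EXAMPLE 3.6.** The list $(1,1,1,1,-4)$ violates both the Perron condition and the cubic condition in [17]. Nevertheless, its repetitions are approximated in mean square by rescaled spectra of triangle-free graphs. The cubic trace of these graphs is brought back to zero by a few large eigenvalues, which carry an arbitrarily small part of the sum of squares.

## 4. The maximal angle between $\mathcal P_n$ and $\mathcal N_{n,g}$

Corollary 3.5 shows that $\gamma_{n,g}\to\pi$, but each use of Lemma 3.1 enlarges the order exponentially. We now remove all short odd cycles at once, at polynomial cost.

**THEOREM 4.1.** *There is an absolute constant $C$ such that, for every odd $g\ge3$ and every $n\ge2$,*
$$\frac\pi4\,n^{-1/(2g)}\le\pi-\gamma_{n,g}\le4\,n^{-1/g^C}.$$

Throughout this section, fix $g$ and put
$$h=3000g^2,\qquad L=gh^2+1.$$

The rotations of Lemma 3.1 are replaced by a positive semidefinite matrix with $3\times3$ circulant blocks of equal norm. Seven of the blocks allow only short displacements in $\mathbb Z_L$. The other two also allow rare long displacements, in opposite directions, which a short closed walk cannot undo by short steps.

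**LEMMA 4.2.** *There are a real positive semidefinite matrix $R=(R_{ab})_{a,b\in\{0,1,2\}}$, with blocks indexed by $\mathbb Z_L$ and $\|R_{ab}\|=1$, an odd function $\varphi:\mathbb Z_L\to[-h^2,h^2]$, an even function $\psi:\mathbb Z_L\to[0,gh^2]$, and a number $\alpha\in[h^{-4}/120,\ h^2]$ with the following properties.*

*(i) If $s_1+\dots+s_g=0$ in $\mathbb Z_L$, then $\big|\sum_t\varphi(s_t)\big|\le\sum_t\psi(s_t)$.*

*(ii) Draw $(x,y)$ with probability $R_{ab}(x,y)^2$, and put $s=y-x$. If $|a-b|\le1$, then $\varphi(s)=\psi(s)=0$ with probability one. If $(a,b)=(0,2)$ or $(2,0)$, then $\mathbb E\varphi(s)=\alpha$ or $-\alpha$, respectively, and $\mathbb E\psi(s)\le\alpha/(36g)$.*

*Proof.* Let $Z$ be the cyclic shift, so that $Z(x,y)=1$ exactly when $y=x+1$. Put
$$\rho=\sqrt{1-1/h},\qquad X=I-\rho Z,\qquad T=XX^T,\qquad V=X^TX^{-1}.$$
These circulant matrices commute, $T$ is positive definite, and $V$ is orthogonal. Define
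$$R_{ab}=\frac{TV^{b-a}}{\|T\|}=\frac{(T^{1/2}V^a)^T(T^{1/2}V^b)}{\|T\|}.$$
Then $R$ is positive semidefinite, and every block has norm $1$.

Represent each $s\in\mathbb Z_L$ by an integer of least absolute value, and set
$$(\varphi(s),\psi(s))=\begin{cases}(0,\ 0),&|s|\le3,\\(s,\ 3g),&3<|s|\le h^2,\\(0,\ gh^2),&|s|>h^2.\end{cases}$$

We first check (i). It is clear if all $|s_t|\le3$. If some $|s_t|>h^2$, then the right side is at least $gh^2$, which bounds the left side. In the remaining case, the right side is at least $3g$. The representatives then have sum zero in $\mathbb Z$, because $gh^2<L$. So $\sum_t\varphi(s_t)$ is minus the sum of the $s_t$ with $|s_t|\le3$, and its absolute value is at most $3g$.

We turn to (ii). The matrices $T=XX^T$, $TV=(X^T)^2$, and $TV^{-1}=X^2$ are supported on $|y-x|\le2$. This settles the case $|a-b|\le1$. Since $R_{20}=R_{02}^T$, it remains to consider
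$$TV^2=(X^T)^3X^{-1}=\frac{(I-\rho Z^{-1})^3}{1-\rho^L}\sum_{j=0}^{L-1}\rho^jZ^j.$$
For $0\le j\le L-4$, the coefficient of $Z^j$ in this matrix is $\rho^j(1-\rho^2)^3/(1-\rho^L)$. Moreover, $\|T\|^2=L(1+4\rho^2+\rho^4)\le6L$. Thus, for $(a,b)=(0,2)$,
$$\Pr(s\equiv j)=\kappa\,(1-1/h)^j\quad(0\le j\le L-4),\qquad\text{where }\kappa\ge h^{-6}/6.$$

The residues $-3,\dots,3$ contribute nothing to either expectation. The residues $j$ with $h^2<j\le L-4$ have total probability at most $\kappa he^{-h}$. Their contribution to either expectation is at most $\kappa gh^3e^{-h}\le\kappa$ in absolute value. Using the terms $h<j\le2h$ and the bound $(1-1/h)^{2h}\ge\frac1{16}$, we obtain
$$\alpha:=\mathbb E\varphi(s)\ge\kappa\Big(\frac{h^2}{16}-1\Big)\ge\frac{\kappa h^2}{20},\qquad\mathbb E\psi(s)\le\kappa(3gh+1)\le4\kappa gh.$$
Hence $\alpha\ge h^{-4}/120$, and $\mathbb E\psi(s)\le80g\alpha/h\le\alpha/(36g)$. $\square$

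The matrix $R$ has negative entries. The next lemma removes them while keeping the matrix exactly positive semidefinite. Exactness matters because we will take long tensor products.

**LEMMA 4.3.** *Let $M\in\mathcal P_p$ with $p\ge2$, and let $0<\varepsilon\le1$. There is a positive semidefinite, entrywise nonnegative matrix $M'$ with $p\times p$ blocks of order $D\le(1000p^4/\varepsilon^2)^{3p^2}$ such that*
$$\|M'_{xy}\|^2=M_{xy}^2\quad(x\ne y),\qquad M_{xx}^2\le\|M'_{xx}\|^2\le(1+\varepsilon)M_{xx}^2.$$

*Proof.* By Bertrand's postulate, there is a prime $q$ between $432p^4/\varepsilon^2$ and $1000p^4/\varepsilon^2$. We use Lemma 2.3 with $\sigma=-1$. Put $\hat K_0=I$ and $\hat K_t=K_t/q$ for $t\ne0$.

For each pair $\{x,y\}$ with $M_{xy}<0$, take a map $[p]\to\mathbb F_q$ that identifies only this pair. Add one or two injective maps so that the total number $r$ of maps is even. Call them $t_1,\dots,t_r$. Then $r\le p^2$. For $x\ne y$, the number of $j$ with $t_j(x)\ne t_j(y)$ is odd exactly when $M_{xy}<0$.

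On functions on $\mathbb F_q^3$, let $\Pi_1$ be averaging over the third coordinate and $\Pi_0$ averaging over all three coordinates. The matrix $B=I+\Pi_1+q\Pi_0$ has the eigenvalue $1$ at regular $\xi$, the eigenvalue $q+2$ at $\xi=0$, and the eigenvalue $2$ elsewhere. These bound the moduli of the corresponding eigenvalues of every $\hat K_t$.

Put $D=q^{3r}$ and $Y=B^{\otimes r}-I$, and define
$$\sqrt D\,M'_{xy}=|M_{xy}|\bigotimes_{j=1}^r\hat K_{t_j(x)-t_j(y)}\quad(x\ne y),\qquad\sqrt D\,M'_{xx}=M_{xx}(I+2pY).$$
This matrix is symmetric and entrywise nonnegative. Its off-diagonal blocks have the required norms.

The characters $(\xi^1,\dots,\xi^r)$ diagonalize all blocks simultaneously. So $\sqrt D\,M'$ is unitarily similar to a direct sum of Hermitian $p\times p$ matrices $H$, one for each character.

If every $\xi^j$ is regular, Lemma 2.3 gives $H_{xy}=M_{xy}\zeta_x\bar\zeta_y$, where $\zeta_x=\prod_j\omega^{t_j(x)\theta(\xi^j)}$. Such an $H$ is positive semidefinite. Otherwise, the corresponding eigenvalue $b$ of $B^{\otimes r}$ is at least $2$, and
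$$H_{xx}=M_{xx}(1+2p(b-1))\ge pbM_{xx},\qquad|H_{xy}|\le b\sqrt{M_{xx}M_{yy}}\quad(x\ne y).$$
Then $H$ is positive semidefinite by the Cauchy–Schwarz inequality. Hence $M'$ is positive semidefinite.

Finally, $\|B\|^2=q^3+4q^2+4q\le q^3(1+6/q)$. Since $(b-1)^2\le b^2-1$ for $b\ge1$,
$$\|Y\|^2/D\le(1+6/q)^r-1\le12p^2/q.$$
Thus $\|2pY\|\le\frac\varepsilon3\sqrt D$. As $Y$ is positive semidefinite, $D\le\|I+2pY\|^2\le(1+\varepsilon)D$. $\square$

*Proof of Theorem 4.1.* The left inequality follows from Proposition 2.2, since $\arctan x\ge\frac\pi4x$ on $[0,1]$. For the right inequality, put
$$\tau=\frac\alpha{36g},\qquad m_0=2(g+2)\Big(\frac{gh^2}\tau\Big)^2,\qquad\varepsilon=\frac1{4m_0}.$$
Since $\alpha\le h^2$, we have $m_0>162g$.

Apply Lemma 4.3 to $R$, with $p=3L$. The result is a nonnegative positive semidefinite matrix $R'=(R'_{ab})_{a,b\in\{0,1,2\}}$ whose blocks are indexed by $\Omega=\mathbb Z_L\times[D]$. They satisfy $1\le\|R'_{ab}\|^2\le1+\varepsilon$. For $x,y\in\Omega$, let $s(x,y)$ be the $\mathbb Z_L$-coordinate of $y$ minus that of $x$.

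Draw $(x,y)$ with probability proportional to $R'_{ab}(x,y)^2$. For $a\ne b$, the displacement $s(x,y)$ has the same distribution as in Lemma 4.2. For $a=b$, it has the same support. So Lemma 4.2(ii) remains true for $R'$.

Let $k\ge2$ be an integer, and put $m=\lceil m_0\log k\rceil\le2m_0\log k$.

*Step 1: colorings.* Let $\mathcal W$ be the set of closed walks of length $g$ in the complete graph on $[k]$. Then $|\mathcal W|\le k^g$. For $w\in\mathcal W$ and a map $c:[k]\to\{0,1,2\}$, let $d(w,c)$ be the number of steps of $w$ from color $0$ to color $2$, minus the number of steps from color $2$ to color $0$.

We claim that $d(w,c)\ne0$ with probability at least $\frac19$ when $c$ is uniformly random. Let $w_{ij}$ be the number of steps from $i$ to $j$ minus the number from $j$ to $i$. Then
$$d(w,c)=\sum_{c(i)=0,\ c(j)=2}w_{ij}.$$
Since $g$ is odd, some $w_{uv}$ is nonzero. Fix all colors except those of $u$ and $v$, and write $d_{ab}$ for the value of $d(w,c)$ when $(c(u),c(v))=(a,b)$. Then
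$$d_{02}-d_{01}-d_{12}+d_{11}=w_{uv}\ne0.$$
So at least one of the nine choices gives a nonzero value, which proves the claim.

Take $m$ independent random maps. By (2.3), the probability that fewer than $m/18$ of them have $d(w,c)\ne0$ is at most $e^{-m/162}<k^{-g}$. We can therefore fix $c_1,\dots,c_m$ such that
$$\sum_{l=1}^m|d(w,c_l)|\ge\frac m{18}\qquad\text{for all }w\in\mathcal W.\tag{4.1}$$

*Step 2: a nonnegative positive semidefinite matrix.* Define $M$, indexed by $[k]\times\Omega^m$, by its blocks
$$M_{ij}=\bigotimes_{l=1}^mR'_{c_l(i),\,c_l(j)}.$$
It is the entrywise product of $m$ matrices, each obtained from $R'$ by repeating or omitting indices. Hence it is nonnegative and positive semidefinite. Moreover,
$$1\le\|M_{ij}\|^2\le(1+\varepsilon)^m\le\sqrt k.\tag{4.2}$$
When $(x,y)$ is drawn with probability $M_{ij}(x,y)^2/\|M_{ij}\|^2$, the pairs $(x_l,y_l)$ are independent.

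*Step 3: deleting entries.* For $w\in\mathcal W$ and $x,y\in\Omega^m$, put
$$F_w(x,y)=\sum_{l=1}^m\Big[\operatorname{sgn}\big(d(w,c_l)\big)\,\varphi(s(x_l,y_l))-\psi(s(x_l,y_l))\Big].$$
Let $\mu_w(i,j)$ be its mean under the distribution attached to $M_{ij}$. Call the entry $(x,y)$ of $M_{ij}$ *bad* if
$$F_w(x,y)\le\mu_w(i,j)-\tau m\quad\text{for some }w\in\mathcal W.$$
Each summand of $F_w$ lies in an interval of length $2gh^2$. By (2.3), the bad entries of a block have probability at most
$$k^g\exp\Big(-\frac{\tau^2m}{2g^2h^4}\Big)\le k^{-2}.$$

Obtain $N$ from $M$ by setting to zero the diagonal blocks, the bad entries, and the entries whose transposed positions are bad. Then $N$ is nonzero, symmetric, and nonnegative. By (4.2), the diagonal blocks carry at most the fraction $k^{-1/2}$ of $\|M\|^2$. Hence
$$\|N\|^2\ge(1-k^{-1/2}-2k^{-2})\|M\|^2\ge(1-2k^{-1/2})\|M\|^2.$$
Since $\langle N,M\rangle=\|N\|^2$, inequality (2.1) gives
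$$\frac{\|N_+\|^2}{\|N\|^2}\ge\frac{\|N\|^2}{\|M\|^2}\ge1-2k^{-1/2}.\tag{4.3}$$

*Step 4: $\operatorname{Tr}N^g=0$.* Suppose that $(i_t,x^t)$, for $t=0,\dots,g$, is a closed walk in the graph of $N$. The diagonal blocks vanish, so $w=(i_0,\dots,i_g)$ belongs to $\mathcal W$. In each coordinate $l$, the $g$ displacements have sum zero. Lemma 4.2(i) therefore gives
$$\sum_{t=1}^gF_w(x^{t-1},x^t)\le0.$$
On the other hand, Lemma 4.2(ii) and (4.1) give
$$\sum_{t=1}^g\mu_w(i_{t-1},i_t)\ge\alpha\sum_{l=1}^m|d(w,c_l)|-g\tau m\ge\frac{\alpha m}{18}-g\tau m=g\tau m.$$
No entry on the walk is bad, so $\sum_tF_w(x^{t-1},x^t)>g\tau m-g\tau m=0$. This is a contradiction.

*Step 5: reversing the sign.* Choose a prime $q$ with $k<q\le2k$, and put $\tilde N=N\otimes N_q$, with $N_q$ from Example 2.4. Then $\tilde N$ is symmetric and nonnegative, and
$$\operatorname{Tr}\tilde N^g=\operatorname{Tr}N^g\cdot\operatorname{Tr}N_q^g=0.$$
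Also $\|\tilde N_-\|\ge\|N_+\|\,\|(N_q)_-\|$. So (4.3) and $\nu(N_q)^2\ge1-2/k$ imply
$$\nu(\tilde N)^2\ge1-4k^{-1/2}.$$
The order of $\tilde N$ is
$$k(LD)^mq^4\le k^\beta,\qquad\text{where }\beta=9+2m_0\log(LD).$$
By Proposition 2.1, $\sin(\pi-\gamma_{n,g})\le2k^{-1/4}$ for every $n\ge k^\beta$. Since $0\le\pi-\gamma_{n,g}\le\frac\pi2$, it follows that $\pi-\gamma_{n,g}\le\pi k^{-1/4}$.

The number $\beta$ does not depend on $k$. If $n\ge2^\beta$, take $k=\lfloor n^{1/\beta}\rfloor\ge\frac12n^{1/\beta}$ to obtain
$$\pi-\gamma_{n,g}\le4n^{-1/(4\beta)}.$$
For $n<2^\beta$ this also holds, since its right side exceeds $\pi$.

Finally, $h$, $L$, $1/\tau$, and $m_0$ are bounded by fixed polynomials in $g$. By Lemma 4.3, so is $\log D$. Since $g\ge3$, we have $4\beta\le g^C$ for an absolute constant $C$. $\square$

**REMARK 4.4.** The bounds are uniform in $g$. Thus $\gamma_{n,g}\to\pi$ even when $g$ grows with $n$, as long as $g\le(\log n)^{1/(2C)}$. If $g\ge c\log n$ for a fixed $c>0$, the angle stays away from $\pi$.

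## 5. The maximal angle when an even cycle is excluded

Even cycles behave in the opposite way. The first part of the next proof is the argument of Grósz, Methuku, and Tompkins [10] for a theorem of Kühn and Osthus [15], applied with weights. The test matrix in the second part is a weighted relative of those used for maximum cuts in [6].

**THEOREM 5.1.** *Let $\ell\ge4$ be even. Let $S\in\mathcal S_n$ be nonzero with zero diagonal, and suppose that its graph has no cycle of length $\ell$. Then*
$$\angle(S,\mathcal P_n)\le\pi-\frac1{11\ell}.$$

*Proof.* Assume that $\|S\|=1$, and write $\ell=2p$. Give the edge $\{i,j\}$ the weight $2S_{ij}^2$, so that the total weight is $1$. A random bipartition shows that some bipartite subgraph has weight at least $\frac12$. Order each of its two sides. For edges of this subgraph, write $(u,v)\to(u',v')$ if $u<u'$, $v<v'$, and both $(u,v')$ and $(u',v)$ are also edges.

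A chain $(u_1,v_1)\to\dots\to(u_p,v_p)$ would give two disjoint paths $u_1v_2u_3\cdots$ and $v_1u_2v_3\cdots$. Together with the edges $u_1v_1$ and $u_pv_p$, they would form a cycle of length $\ell$. So every chain has at most $p-1$ terms.

Classify the edges by the length of the longest chain ending in them. Every 4-cycle contains two edges related by $\to$, so no class contains a 4-cycle. Let $B$ be the restriction of $S$ to the heaviest class, and put $b=\|B\|$. Then $1/\ell\le b^2\le1$.

Let $r_j$ be the norm of the $j$th column of $B$. Reorder the indices so that $r_1\le\dots\le r_n$, and let $a_j$ be the $j$th column of the strictly upper triangular part of $B$. In the sums over $j$ below, we omit the indices with $r_j=0$. Put
$$\Delta=\operatorname{diag}(r_1,\dots,r_n),\qquad Q=\sum_j\frac{a_ja_j^T}{r_j}.$$
For every real $t$, the matrix
$$X=\sum_j\frac{(r_je_j+ta_j)(r_je_j+ta_j)^T}{r_j}=\Delta+tB+t^2Q$$
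is positive semidefinite.

We have $\|\Delta\|=b$. The ordering gives $Q_{ii}=\sum_{j>i}B_{ij}^2/r_j\le r_i$. Two distinct vertices have at most one common neighbor in the graph of $B$, so
$$\sum_{i\ne i'}Q_{ii'}^2\le\sum_j\frac{\|a_j\|^4}{r_j^2}\le\sum_j\|a_j\|^2\le b^2.$$
Thus $\|Q\|\le2b$. Taking $t=b/4$, we obtain
$$\langle S,X\rangle\ge tb^2-2t^2b=\frac{b^3}8,\qquad\|X\|\le b+tb+2t^2b\le\frac{11b}8.$$
By (2.1), $\|S_+\|\ge b^2/11\ge1/(11\ell)$. By Proposition 2.1, $\|S_+\|=\sin(\pi-\angle(S,\mathcal P_n))$, and the claim follows. $\square$

**COROLLARY 5.2.** *Let $\mathcal L$ be a finite set of integers, each at least $3$. Consider the nonzero symmetric nonnegative matrices $N$, of all orders $n$, that have zero diagonal and whose graphs have no cycle with length in $\mathcal L$. The supremum of $\angle(N,\mathcal P_n)$ over these matrices equals $\pi$ if and only if every element of $\mathcal L$ is odd. The same holds for $(0,1)$-matrices.*

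*Proof.* If $\mathcal L$ contains an even number, use Theorem 5.1. Otherwise, choose an odd $g\ge3$ that bounds $\mathcal L$, and let $k\to\infty$ in Corollary 3.5. $\square$

## 6. Concluding remarks

In order five, the conditions on $\operatorname{Tr}N$ and $\operatorname{Tr}N^3$ are the active constraints in the maximal angle problem. We have shown that in large orders any fixed number of odd traces can vanish while the angle approaches $\pi$ at a polynomial rate. Up to repetition and a small error in mean square, these conditions restrict the spectrum only through its sum.

Three questions remain open. First, Theorem 4.1 places the exponent between $g^{-C}$ and $1/(2g)$, and we have not determined its order in $g$. Second, the polynomial rate is proved for weighted matrices, while for $(0,1)$-matrices we obtain only convergence. Third, we do not know whether $\pi-\gamma_{n,3}$ and $\pi-\gamma_n$ have the same order of magnitude. An affirmative answer would be an asymptotic counterpart of the equality $\gamma_{5,3}=\gamma_5$ that follows from [18].
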